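\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Mean}{\mathsf{Mean}}
\newcommand{\Score}{\mathsf{Score}}
\newcommand{\Stencil}{\mathsf{Stencil}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-optimal tolerance to solver error\\ in gradient-free Langevin Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient-free Langevin samplers for a density $p\propto e^{-f}$ on $\RR^d$ differentiate $f$ numerically. When $f$ comes from a differential equation, its values carry a deterministic solver error of some size $\delta$, which repetition does not remove and differencing amplifies. For $\delta\gg\log d$, the available guarantees either have cost exponential in $\delta$ or lose a power of $d$ in accuracy.

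We first show that this loss is unavoidable for the gradient: polynomially many evaluations locate neither $\nabla f(0)$ nor the minimizer of $f$ to better than about $\sqrt\delta\,d^{1/4}$. We also show that any sampler using $T\le e^{c\delta}$ evaluations has normalized Wasserstein error $\Omega(\sqrt\kappa\,\delta/\sqrt{\log T})$ on some strongly log-concave target, for every condition number $2\le\kappa\le d/\delta^2$.

We then show that sampling can avoid the loss. We construct a Langevin method that generates its own finite-difference stencils and detects the directions in which they are unreliable. Its error is $O(\sqrt\kappa\,\delta\,d^{\epsilon})$ at polynomial cost for every fixed $\epsilon>0$, and $O(\sqrt\kappa\,\delta\log^{3/2}d)$ at a cost that grows as $d^{O(\log\log d)}$. Only a Lipschitz gradient and a log-Sobolev inequality are needed. Up to these small factors, the price of solver error is therefore $\sqrt\kappa\,\delta$ in every dimension.
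\end{abstract}

\section{Introduction}

In a Bayesian inverse problem one samples from a posterior $p\propto e^{-f}$ on $\RR^d$, and each evaluation of $f$ requires solving a forward model~\cite{Stuart}. The standard theoretical setting takes $f$ to be $\mu$-strongly convex with an $L$-Lipschitz gradient. We write $\kappa=L/\mu$ and measure accuracy by the scale-invariant distance $\sqrt\mu\,W_2$, in which the spread of $p$ is at most $\sqrt d$.

Langevin Monte Carlo (LMC) needs $\nabla f$, which forward solvers often do not provide. Ding and Li~\cite{DL} replace it by finite differences with spatial stepsize $\eta$, and show that one difference per iteration is enough if earlier ones are stored. With exact values, a cost nearly linear in $d$ is now known~\cite{ALZ,CCDR}. Values with independent mean-zero noise have also been treated~\cite{Roy,CCDR,LS}. Such noise raises the cost but does not limit the accuracy.

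A numerical solver is different. It returns a fixed function $\tilde f$ with $|\tilde f-f|\le\delta$. The error may be rough, for example because of adaptive meshes or finite-time averages of chaotic dynamics~\cite{DDSW}. It may also be much larger than one, since $f$ sums the misfit over many observations. The theorems of~\cite{DL} take $\eta$ below the time stepsize $h$, or below $h^3$, while the solver contributes $\delta/\eta$ to every difference. So $\eta$ is no longer a free parameter, and one must ask how well $p$ can be sampled at all.

Two approaches are available. The first samples from the density proportional to $e^{-\tilde f}$. Its distance to $p$ is only $O(\sqrt\delta)$, but the mixing bounds for nearly log-concave densities grow exponentially in $\delta$~\cite{AK,BLNR}. The second chooses the best $\eta$ and applies the theory of LMC with inaccurate gradients~\cite{DK}. The gradient error is then $O(\sqrt{L\delta d})$ for coordinate differences, and $O(\sqrt{L\delta}\,d^{1/4})$ for Gaussian smoothing~\cite{NS}. Smoothing around a proximal point has a smaller bias~\cite[Lemma 4.2]{CCLZ}, but balancing that bias against $\delta/\eta$ still gives $\sqrt L\,\delta^{3/4}d^{1/8}$. In optimization, a loss polynomial in $d$ is known to be necessary~\cite{SV,RL,JLGJ}. We know of no earlier result that decides whether it is necessary for sampling.

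\subsection{Contribution}

We determine the attainable accuracy, up to a factor $d^\epsilon$ at polynomial cost and up to logarithms at slightly superpolynomial cost. Table~\ref{tab} summarizes the results.

On the negative side, no efficient gradient surrogate improves on the order $\sqrt\delta\,d^{1/4}$ by more than a logarithm. Hence an analysis based on a uniformly accurate gradient cannot be dimension-free. We also prove a lower bound of order $\sqrt\kappa\,\delta/\sqrt{\log T}$ for every sampler that uses $T\le e^{c\delta}$ evaluations.

Our main result is that this lower bound is nearly attained. Although $\nabla f$ cannot be computed accurately, the gradient of $\log(p*\NN(0,tI))$ can. We compute it at any point with error $O(\delta\log d/\sqrt t)$, for $t$ almost as large as $1/L$. An annealed LMC then turns these estimates into a sample. For example, if $\kappa=2$ and $\delta=d^{1/10}$, then polynomial cost gives a sample with error $d^{1/10+\epsilon}$, whereas the minimizer cannot be found to better than about $d^{3/10}$.

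\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Method & Error $\sqrt\mu\,W_2$ & Cost\\ \hline
Random walk on $e^{-\tilde f}$~\cite{AK,BLNR} & $O(\sqrt\delta)$ & $e^{O(\delta)}d^{O(1)}$\\ \hline
LMC, coordinate differences & $O(\sqrt{\kappa\delta}\,d^{1/2})$ & $d^{O(1)}$\\ \hline
LMC, Gaussian smoothing & $O(\sqrt{\kappa\delta}\,d^{1/4})$ & $d^{O(1)}$\\ \hline
Theorem~\ref{thm:main}, fixed $\epsilon\in(0,1/2)$ & $O_\epsilon(\sqrt\kappa\,\delta\,d^\epsilon)$ & $d^{O(\log(1/\epsilon))}$\\ \hline
Theorem~\ref{thm:main} & $O(\sqrt\kappa\,\delta\log^{3/2}d)$ & $d^{O(\log\log d)}$\\ \hline
Any method (Theorem~\ref{thm:lower}) & $\Omega(\sqrt\kappa\,\delta/\sqrt{\log T})$ & $T\le e^{c\delta}$\\ \hline
\end{tabular}
\caption{Accuracy under solver error $\delta\le\sqrt{d/\kappa}$. The two LMC rows come from inserting the gradient errors above into~\cite{DK}. The dependence on the initialization is omitted.}
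\label{tab}
\end{table}

Several ingredients are borrowed. Hiding a direction behind a radial function is the lower bound technique of~\cite{SV,RL}, and Theorem~\ref{thm:grad} is a smooth, strongly convex counterpart of their results. The annealed chain combines the proximal sampler~\cite{LST,CCSW} with a reverse diffusion~\cite{Song}. Our stencil weights are a discrete form of the Bismut, or likelihood ratio, weights~\cite{Bismut,Fournie}. Recursive reductions to more localized problems are used with exact gradients in~\cite{CCLZ}; see also~\cite{OpenAI}. The new step is to bound the total variance of the weights of a chain that is itself driven by corrupted data, and to recover a full vector from that bound by repeatedly halving a subspace. Errors placed directly in the gradient form a different model, studied in~\cite{CCSWu,GTYZ}.

\subsection{Organization}
Section~\ref{sec:ingr} presents stencils, scores and the annealed chain. Section~\ref{sec:not} fixes the assumptions and lists the standard inequalities we use. Section~\ref{sec:neg} states the lower bounds, and Section~\ref{sec:pos} gives the algorithm and its guarantees. The proofs are in the appendices.

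\section{Essential ingredients}\label{sec:ingr}

\subsection{Finite differences and stencils}
We call a random pair $(X,Z)$ a \emph{stencil} if $\EE[\phi(X)Z]=\EE\nabla\phi(X)$ for every $\phi$ with a Lipschitz gradient. If $\phi$ is replaced by $\tilde\phi$ with $|\tilde\phi-\phi|\le\delta$, the left side changes in the unit direction $v$ by at most
\begin{equation}\label{eq:sens}
\delta\,\big(v^\top\EE[ZZ^\top]\,v\big)^{1/2}.
\end{equation}
Gaussian smoothing is the stencil $(x+\eta u,u/\eta)$ with $u\sim\NN(0,I_d)$. Its sensitivity \eqref{eq:sens} is $\delta/\eta$. The dimension enters only through its bias, which is bounded by $L\eta\sqrt d$.

\subsection{Scores and local means}
Let $\pi\propto e^{-U}$ be a density on $\RR^n$, $n\le d$, with $\nabla U$ $L$-Lipschitz. Write $\pi_t=\pi*\NN(0,tI)\propto e^{-U_t}$. We call $\nabla U_t$ the \emph{score}, dropping the customary sign. If $X$ has density proportional to $\exp(-U(x)-|x-y|^2/2t)$, then differentiation under the integral gives
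\begin{equation}\label{eq:tweedie}
\nabla U_t(y)=\frac{y-\EE X}{t}=\EE\nabla U(X),\qquad \nabla^2U_t(y)=\frac It-\frac{\mathrm{Cov}(X)}{t^2}.
\end{equation}

For $\lambda\le1/4$, let $\GG(\lambda)$ be the class of functions $g:\RR^n\to\RR$, $n\le d$, with a $\lambda$-Lipschitz gradient. Let $\nu_g\propto\exp(-|x|^2/2-g(x))$, and let $\bar x(g)$ be the mean of $\nu_g$. For $Lt\le1/4$, \eqref{eq:tweedie} says that
\begin{equation}\label{eq:scoremean}
\nabla U_t(y)=-t^{-1/2}\,\bar x(g),\qquad\text{where } g=U(y+\sqrt t\,\cdot)\in\GG(Lt).
\end{equation}
Under $\nu_g$, integration by parts gives $\EE[X+\nabla g(X)]=0$ and $n=\EE\ip{X}{X+\nabla g(X)}\ge\frac34\EE|X|^2-|\nabla g(0)|\,\EE|X|$. Hence
\begin{equation}\label{eq:mean}
\bar x(g)=-\EE_{\nu_g}\nabla g,\qquad (\EE_{\nu_g}|X|^2)^{1/2}\le\tfrac43\big(|\nabla g(0)|+\sqrt d\big).
\end{equation}

\subsection{Annealed overdamped LMC}
Fix a smoothing level $\tau>0$, an integer $N\ge0$ and an initial law $q_0$. Put
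\[
h=\tau/d,\qquad M=N+d,\qquad t_m=\min\{\tau,(M-m)h\},\qquad h_m=\begin{cases}2h,&m<N,\\ h,&m\ge N.\end{cases}
\]
The chain starts from $y^0\sim q_0*\NN(0,\tau I)$, iterates
\begin{equation}\label{eq:chain}
y^{m+1}=y^m-hF^m+\sqrt{h_m}\,\xi^m,\qquad 0\le m<M,
\end{equation}
and outputs $y^M$. Here $F^m$ approximates $\nabla U_{t_m}(y^m)$, and $\xi^m$ is a fresh standard Gaussian vector. The first $N$ steps are LMC for $\pi_\tau$, and the last $d$ steps remove the smoothing.

\section{Notations}\label{sec:not}
Throughout, $d\ge3$ and $\Lambda=\log d$. The letter $C$ denotes universal constants, and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{Assumption}
\begin{assum}\label{as:f}
The gradient of $f$ is $L$-Lipschitz, and $p\propto e^{-f}$ satisfies the log-Sobolev inequality (LSI) with constant $\mu\in(0,L]$: for every density $q$,
\[
\KL(q\|p)\le\frac1{2\mu}\EE_q|\nabla\log(q/p)|^2.
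\]
We set $\kappa=L/\mu$.
\end{assum}
\begin{assum}\label{as:oracle}
The function $f$ is accessible only through evaluations of a fixed Borel function $\tilde f$ with $\sup|\tilde f-f|\le\delta$, where $1\le\delta\le d$. The numbers $\mu,L,\delta$ are known.
\end{assum}
In the same way, $\tilde g$ and $\tilde U$ always denote fixed Borel functions within $\delta$ of $g$ and $U$. In upper bounds, \emph{cost} counts evaluations, Gaussian draws and operations on real numbers, with a symmetric eigendecomposition charged $d^3$. In lower bounds only evaluations are counted.

\subsection{Wasserstein distance and relative entropy}
We write $W_2$ for the quadratic Wasserstein distance and $\KL(q\|p)=\EE_q\log(q/p)$. Besides the chain rule, convexity, data processing and Pinsker's inequality, we use three standard facts.
\begin{itemize}
\item[(F1)] If $U$ is $\mu$-strongly convex, then $\pi$ satisfies the LSI with constant $\mu$. The LSI implies $\mu W_2^2(q,\pi)\le2\KL(q\|\pi)$~\cite{BGL}.
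\item[(F2)] If $\pi$ satisfies the LSI with constant $\mu$, then $\pi_t$ satisfies it with constant $\mu/(1+\mu t)$, and $\KL(q*\NN(0,tI)\|\pi_t)\le\KL(q\|\pi)/(1+\mu t)$~\cite[proof of Theorem 3]{CCSW}.
\item[(F3)] If $U$ is $\mu$-strongly convex and $\nabla U$ is $L$-Lipschitz, then $L^{-1}I\preceq\mathrm{Cov}(\pi)\preceq\mu^{-1}I$. These are the Cram\'er--Rao and Brascamp--Lieb inequalities~\cite{Chewi}.
\end{itemize}
By (F3) and \eqref{eq:tweedie}, for any $U$ with an $L$-Lipschitz gradient,
\begin{equation}\label{eq:lip}
\nabla U_t\text{ is $2L$-Lipschitz whenever }0\le t\le 1/(2L).
\end{equation}

\section{What solver error hides, two negative results}\label{sec:neg}
The algorithms in this section may be randomized and adaptive. Each uses at most $T\ge1$ evaluations in expectation on every instance of the stated class. Put $\ell=\log(8T)$.

\begin{theorem}\label{thm:grad}
Let $d\ge8\ell$. Consider pairs $(f,\tilde f)$ satisfying Assumption~\ref{as:oracle}, where $f$ is $1$-strongly convex with a $2$-Lipschitz gradient. For every algorithm there is such a pair on which its output $G$ satisfies
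\[
|G-\nabla f(0)|\ge\tfrac17\sqrt\delta\,(d/\ell)^{1/4}
\]
with probability at least $1/4$. The same statement holds with the minimizer of $f$ in place of $\nabla f(0)$.
\end{theorem}

Thus Gaussian smoothing is essentially the best gradient surrogate. The lower bound for sampling has a different form.

\begin{theorem}\label{thm:lower}
Let $\kappa=L/\mu\ge2$ and $180\ell\le\delta\le\sqrt{d/\kappa}$. Consider pairs $(f,\tilde f)$ satisfying Assumption~\ref{as:oracle}, where $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient and $f(0)-\min f\le d$. For every algorithm there is such a pair on which the law $q$ of its output satisfies
\[
\sqrt{2\KL(q\|p)}\ \ge\ \sqrt\mu\,W_2(q,p)\ \ge\ \frac{\sqrt\kappa\,\delta}{340\sqrt{\ell}}.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:neg}. The hard potential has a long, gently sloping valley in a hidden direction, and the solver error makes it look radial at every point that the algorithm can find. The factor $\sqrt\kappa$ is absent from the first row of Table~\ref{tab}. So for large $\kappa$, the best attainable error drops abruptly when $\log T$ reaches the order of $\delta$.

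\section{Self-generated stencils, two positive results}\label{sec:pos}

By \eqref{eq:scoremean} and \eqref{eq:mean}, a score is an average of $\nabla g$ over the wide distribution $\nu_g$. A stencil whose point $X$ has law $\nu_g$ would measure this average without bias. We produce an approximation to it by running \eqref{eq:chain} with scores at a much finer scale, and we obtain the weight $Z$ by translating the whole path.

The difficulty is that the path depends on the solver error, which can make $Z$ very large in some directions. We will nevertheless ensure that $\EE|Z|^2\le Cr\Lambda$ for a chain in $r$ dimensions. By \eqref{eq:sens}, the measurement is then reliable on a subspace of half the dimension, and this subspace can be read off from samples of $Z$. We keep that half, and run a new chain inside the other half with the remaining coordinates frozen.

\subsection{Algorithm}
The recursion has a depth $k\ge0$. Its parameters are
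\begin{equation}\label{eq:param}
a=C_0\delta\Lambda,\qquad \lambda_k=\frac{c_0}{\Lambda}\,d^{-2^{-k}},\qquad\text{so that}\qquad \frac{\lambda_k^2}{\lambda_{k-1}}=\frac{c_0}{\Lambda}.
\end{equation}
The constants $c_0\le1/4$ and $C_0\ge6$ are universal, and the sample sizes $n_1,n_2$ below are fixed powers of $d$. All four are chosen in Appendix~\ref{app:main}. Algorithm~\ref{alg:mean} estimates $\bar x(g)$. Following \eqref{eq:scoremean}, we define
\[
\Score_k(\tilde U,t,y)=-t^{-1/2}\,\Mean_k\big(\tilde U(y+\sqrt t\,\cdot)\big).
\]
Every call uses fresh randomness. Subspaces are identified with Euclidean spaces through orthonormal bases.

\begin{algorithm}[htb]
\caption{$\Mean_k(\tilde g)$, for $\tilde g$ defined on $\RR^n$}\label{alg:mean}
\textbf{Preparation:} Let $\nabla^\eta\tilde g$ be the vector of central coordinate differences with $\eta=\sqrt\delta$. From $x=0$, iterate $x\leftarrow-\nabla^\eta\tilde g(x)$ until $|x+\nabla^\eta\tilde g(x)|\le8d$, and call the result $x_c$. Replace $\tilde g$ by $x\mapsto\tilde g(x_c+x)+\ip{x_c}{x}-\tilde g(x_c)$.

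\smallskip
\textbf{Run ($k=0$):} Let $G$ be the average of $n_2$ independent copies of $\tilde g(u)u$, where $u\sim\NN(0,I_n)$.

\smallskip
\textbf{Run ($k\ge1$):} Set $V=\RR^n$ and $G=0$. While $r=\dim V\ge1$:
\begin{enumerate}
\item Draw $(\hat X_j,\hat Z_j)=\Stencil_k(\tilde g,V)$ for $j=1,\dots,n_2$, and form $J=n_2^{-1}\sum_j\hat Z_j\hat Z_j^\top$ on $V$.
\item Let $V'\subset V$ be spanned by $\lfloor r/2\rfloor$ leading eigenvectors of $J$. Let $P$ be the orthogonal projection onto $V\cap V'^\perp$.
\item Set $G\leftarrow G+P\,n_2^{-1}\sum_j\tilde g(\hat X_j)\hat Z_j$ and $V\leftarrow V'$.
\end{enumerate}
\textbf{Output:} $x_c$ minus the projection of $G$ onto the ball $\{|x|\le15d\}$.
\end{algorithm}

\begin{algorithm}[htb]
\caption{$\Stencil_k(\tilde g,V)$, for a subspace $V\subset\RR^n$ of dimension $r$}\label{alg:stencil}
\textbf{Preparation:} Set $\tau=\lambda_{k-1}/2$, $h=\tau/d$, $N=\lceil16\Lambda/h\rceil$ and $\rho=a/\sqrt{\tau r}$. Both runs below take $q_0=\NN(0,I)$.

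\smallskip
\textbf{Run:}
\begin{enumerate}
\item Run \eqref{eq:chain} on $\RR^n$ with $F^m=\Score_{k-1}(\tilde U,t_m,y^m)$, where $\tilde U(x)=|x|^2/2+\tilde g(x)$. Let $x_\perp$ be the projection of the output onto $V^\perp$.
\item Run \eqref{eq:chain} again, now on $V$, with $\tilde U^V(y)=|y|^2/2+\tilde g(x_\perp+y)$. At step $m$, draw standard Gaussian vectors $u_1,\dots,u_{n_1}$ in $V$ and set
\[
s_i=\Score_{k-1}(\tilde U^V,t_m,y^m+\rho u_i),\qquad F^m=\frac1{n_1}\sum_is_i,\qquad D^m=\frac1{n_1\rho}\sum_is_iu_i^\top.
\]
\end{enumerate}
\textbf{Output} (from the second run): $\displaystyle \hat X=x_\perp+y^M$ and $\displaystyle\hat Z=\frac{y^0}{1+\tau}+\sum_{m<M}\frac h{\sqrt{h_m}}(D^m)^\top\xi^m$.
\end{algorithm}

\subsection{Convergence and numerical cost analysis}

\subsubsection{Accuracy of the score}
\begin{theorem}\label{thm:score}
For every $k\ge0$ and $g\in\GG(\lambda_k)$, the output $\hat x$ of $\Mean_k(\tilde g)$ satisfies
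\[
\EE|\hat x-\bar x(g)|^2\le a^2,\qquad\text{and}\qquad|\hat x-\bar x(g)|\le30d\ \text{ surely}.
\]
Its expected cost is at most $d^{C(k+1)}\log(e+|\nabla g(0)|)$. Consequently, if $\nabla U$ is $L$-Lipschitz, then for every $y$ and every $0<t\le\lambda_k/L$,
\[
\EE|\Score_k(\tilde U,t,y)-\nabla U_t(y)|^2\le\frac{C_0^2\delta^2\log^2d}{t}.
\]
\end{theorem}

No convexity is needed here. The error does not grow with $k$, while each level of recursion replaces $\lambda_k$ by roughly its square root.

\subsubsection{Convergence of the sampler}
\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:f} and~\ref{as:oracle} hold, and that we are given a draw from a law $q_0$ with $\KL(q_0\|p)\le K$, where $K\ge3$. Let $k\ge0$. Run \eqref{eq:chain} with
\[
\tau=\lambda_k/L,\qquad N=\lceil4\log K/(\mu h)\rceil,\qquad F^m=\Score_k(\tilde f,t_m,y^m).
\]
Then the law $q$ of the output satisfies
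\[
\frac\mu2W_2^2(q,p)\le\KL(q\|p)\le C\,\kappa\,\delta^2\,d^{\,2^{-k}}\log^3d,
\]
and the expected cost is at most $\kappa\,d^{C(k+1)}\log^2(\kappa K)$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}. The choices $k=\lceil\log_2(1/\epsilon)\rceil$ and $k=\lceil\log_2\log d\rceil$ give the two rows of Table~\ref{tab}.

For strongly convex $f$, the law $q_0=\NN(0,I/L)$ satisfies $\KL(q_0\|p)\le f(0)-\min f+\frac d2\log\kappa$, so Theorem~\ref{thm:main} applies to the class in Theorem~\ref{thm:lower}. For large $d$, $\kappa\ge2$ and $\log^2d\le\delta\le\sqrt{d/\kappa}$, the optimal error with $d^{C\log\log d}$ evaluations is therefore $\sqrt\kappa\,\delta$, up to powers of $\log d$.

Equivalently, an error of $\varepsilon$ per coordinate, that is, $\sqrt\mu\,W_2\le\varepsilon\sqrt d$, is compatible with a solver error of about $\varepsilon\sqrt{d/\kappa}$. The bounds for coordinate differences and for Gaussian smoothing require $\delta\lesssim\varepsilon^2/\kappa$ and $\delta\lesssim\varepsilon^2\sqrt d/\kappa$, respectively.

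\section{Conclusion and future work}
Deterministic error in $f$ costs a power of the dimension when one computes a gradient or a minimizer, but need not do so when one computes a sample. The loss for sampling is essentially $\sqrt\kappa\,\delta$.

Three questions remain open. 1. Can a polylogarithmic loss be achieved at polynomial cost? Our exponents are large, and we have not tested the method numerically. 2. Is the lower bound $\sqrt\kappa\,\delta/\sqrt{\log T}$ sharp when $\log T$ is a power of $d$? 3. Our stencil identity uses that $\tilde f$ is a fixed function. What is attainable when the error may depend on earlier queries?

\section{Broader Impact}
The results are theoretical. They indicate how accurately a forward model has to be solved when only its values are used to sample a high-dimensional posterior.

\appendix

\section{Proof of the negative results (Theorems~\ref{thm:grad} and~\ref{thm:lower})}\label{app:neg}

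\subsection{A hidden valley}
Let $0<\mu\le1$, $\alpha=\sqrt{2\ell/d}\le1/2$ and $0<\beta\le R/2$. For a unit vector $\theta$, define $f_\theta(x)=\frac\mu2|x|^2+H_\theta(x)$, where
\begin{equation}\label{eq:H}
H_\theta(x)=\max_{w,z}\Big\{\ip vx-\tfrac12|v|^2-wR^2\Big\},\qquad v=z-(1-w)\beta\theta.
\end{equation}
The maximum is taken over the compact convex set
\[
0\le w\le1,\qquad |z|\le wR,\qquad |\ip z\theta|\le\alpha wR.
\]
Maximizing first at fixed $v$ shows that $H_\theta$ is the convex conjugate of a $1$-strongly convex function. So $H_\theta$ is convex, and its gradient is $1$-Lipschitz and equal to the optimal $v=v(x)$. The optimal $w=w(x)$ is determined by $v(x)$ and $H_\theta(x)$, and is continuous.

Define also the radial function $f_0(x)=\frac\mu2|x|^2+\max_{0\le w\le1}\psi_x(w)$, where
\[
\psi_x(w)=\max_{|z|\le wR}\big\{\ip zx-\tfrac12|z|^2\big\}-\tfrac12(1-w)^2\beta^2-wR^2.
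\]
The same argument applies to it. Thus $f_\theta$ and $f_0$ are $\mu$-strongly convex with $(1+\mu)$-Lipschitz gradients, and $f_0$ is minimized at $0$.

\begin{lemma}\label{lem:hide}
If $|\ip x\theta|\le\alpha|x|$, then $|f_\theta(x)-f_0(x)|\le5\alpha\beta R$.
\end{lemma}
\begin{proof}
The objective in \eqref{eq:H} equals
\[
\Big[\ip zx-\tfrac12|z|^2-\tfrac12(1-w)^2\beta^2-wR^2\Big]+(1-w)\beta\ip{z-x}{\theta}.
\]
The maximizer in $\psi_x(w)$ is a multiple of $x$, so it is feasible in \eqref{eq:H}. Hence the maximum of the bracket over feasible $z$ is $\psi_x(w)$. The last term has absolute value at most $(1-w)\alpha\beta(R+|x|)$. This proves the claim for $|x|\le4R$.

For $|x|>4R$ we have $\psi_x'(w)\ge R|x|-2R^2\ge R|x|/2\ge\alpha\beta(R+|x|)$. Both maxima are then attained at $w=1$, and $f_\theta(x)=f_0(x)$.
\end{proof}

Let $\tilde f_\theta=f_0$ on the set $\{|\ip x\theta|\le\alpha|x|\}$, and $\tilde f_\theta=f_\theta$ elsewhere. This is an admissible oracle for $f_\theta$ when $5\alpha\beta R\le\delta$.

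\begin{lemma}\label{lem:blind}
Suppose that an algorithm makes at most $T$ evaluations in expectation when its oracle is $f_0$. For either sign $\sigma\in\{-1,1\}$, there is a $\theta$ such that its output $G$ with oracle $\tilde f_\theta$ satisfies $\sigma\ip G\theta\ge0$ with probability at least $1/4$.
\end{lemma}
\begin{proof}
Run the algorithm on $f_0$, and draw $\theta$ independently and uniformly from the sphere. For fixed $x$, the standard spherical cap bound gives $\mathbb P(|\ip x\theta|>\alpha|x|)\le2e^{-d\alpha^2/2}=1/(4T)$. So with probability at least $3/4$, the run is identical to the run on $\tilde f_\theta$ with the same seed. By symmetry, the output on $f_0$ satisfies $\sigma\ip G\theta\ge0$ with probability at least $1/2$. Both events hold with probability at least $1/4$, and we fix a $\theta$ that does at least as well as the average.
\end{proof}

We record two more inequalities. Comparing the optimum in \eqref{eq:H} with $(w,z)=(0,0)$ gives $\ip{v(x)}x-w(x)R^2\ge H_\theta(x)\ge-\beta|x|-\beta^2/2$. Since $\mu|x|^2-\beta|x|\ge-\beta^2/(4\mu)$, we obtain the first of the following bounds. The second comes from the constraints.
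\begin{equation}\label{eq:virial}
\ip{\nabla f_\theta(x)}x\ge w(x)R^2-\frac{3\beta^2}{4\mu},\qquad -\ip{v(x)}\theta\ge\beta-w(x)(\beta+\alpha R).
\end{equation}

\subsection{The two lower bounds}
\begin{proof}[Proof of Theorem~\ref{thm:grad}]
Take $\mu=1$, $R=2\beta$ and $\beta^2=\delta/(10\alpha)$, so that $5\alpha\beta R=\delta$. The quantity $\ip{\nabla f_\theta(x)}x$ vanishes at $x=0$ and at the minimizer $x^*$. By \eqref{eq:virial}, at both points $w\le3/16$ and
\[
-\ip v\theta\ge\tfrac58\beta\ge\tfrac17\sqrt\delta\,(d/\ell)^{1/4}.
\]
Since $\nabla f_\theta(0)=v(0)$ and $x^*=-v(x^*)$, the two claims follow from Lemma~\ref{lem:blind} with $\sigma=1$ and $\sigma=-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
After rescaling $x$, we may assume $\mu=1/(\kappa-1)$ and $L=1+\mu$. Take $R=2\sqrt d$ and $\beta=\delta/(15\sqrt\ell)$. The hypotheses give
\[
\alpha\le\tfrac12,\qquad\beta^2\le\mu d,\qquad\beta\ge12\sqrt\ell\ge\max\{16,\,2\alpha R\},\qquad5\alpha\beta R\le\delta.
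\]
Also $f_\theta(0)\le0$ and $\min f_\theta\ge-\beta^2/\mu\ge-d$. So $(f_\theta,\tilde f_\theta)$ and $(f_0,f_0)$ belong to the stated class.

Let $Y\sim p\propto e^{-f_\theta}$. Integration by parts gives $\EE\ip{\nabla f_\theta(Y)}Y=d$, so \eqref{eq:virial} implies $\EE w(Y)\le1/2$. Since $\EE\nabla f_\theta(Y)=0$,
\[
\mu\,\EE\ip Y\theta=-\EE\ip{v(Y)}\theta\ge\frac{\beta-\alpha R}2\ge\frac\beta4.
\]
By (F3), $\ip Y\theta$ has variance at most $1/\mu$. By Lemma~\ref{lem:blind}, we can choose $\theta$ so that the output $G$ has $\ip G\theta\le0$ with probability at least $1/4$. For every coupling of $G$ and $Y$,
\[
\|G-Y\|_{L^2}\ge\|\ip G\theta-\EE\ip Y\theta\|_{L^2}-\mu^{-1/2}\ge\frac\beta{8\mu}-\mu^{-1/2}\ge\frac\beta{16\mu}.
\]
Thus $\sqrt\mu\,W_2(q,p)\ge\delta\sqrt{\kappa-1}/(240\sqrt\ell)$, and $\kappa-1\ge\kappa/2$ gives the stated constant. The bound on $\KL$ follows from (F1).
\end{proof}

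\section{Convergence of annealed LMC with inexact scores}\label{app:chain}

\begin{lemma}\label{lem:chain}
Let $\pi\propto e^{-U}$ on $\RR^n$, $n\le d$, satisfy the LSI with constant $\mu\le L$, and let $\nabla U$ be $L$-Lipschitz. Let $\tau\le1/(2L)$, and suppose that in \eqref{eq:chain}
\[
\EE\big[\,|F^m-\nabla U_{t_m}(y^m)|^2\,\big|\,y^m\big]\le A^2/t_m,\qquad A\ge1.
\]
Then for $0\le m\le M$, the quantity $K_m=\KL(\mathrm{law}(y^m)\|\pi_{t_m})$ satisfies
\[
K_m\le e^{-\mu h\min\{m,N\}/4}\,\KL(q_0\|\pi)+CA^2\Big(\frac1{\mu\tau}+\Lambda\Big).
\]
\end{lemma}
\begin{proof}
Fix $t=t_m\ge h$. Let $B_y$ be the law with density proportional to $\exp(-U_{t-h}(x)-|x-y|^2/2h)$. By Bayes' rule, the kernel $B$ maps $\pi_t$ to $\pi_{t-h}$. By \eqref{eq:lip} and $2Lh\le1/2$, the potential of $B_y$ is $1/(2h)$-strongly convex. For $x'\sim B_y$, \eqref{eq:tweedie} and (F3) give
\[
\EE x'=y-h\nabla U_t(y),\qquad\EE\nabla U_{t-h}(x')=\nabla U_t(y),\qquad\tr\mathrm{Cov}(x')\le2hd.
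\]
Fix a vector $F$, put $\varepsilon=|F-\nabla U_t(y)|$, and let $x\sim\NN(y-hF,hI)$ be independent of $x'$. Then $\EE|x-x'|^2\le h^2\varepsilon^2+3\tau$. The LSI for $B_y$ yields
\[
\KL\big(\NN(y-hF,hI)\,\|\,B_y\big)\le h\,\EE|\nabla U_{t-h}(x)-F|^2\le h\big(\varepsilon+2L\|x-x'\|_{L^2}\big)^2\le8h\Big(\varepsilon^2+\frac1t\Big).
\]
By convexity, the chain rule and data processing, a step with noise variance $h$ therefore leads to a law whose relative entropy with respect to $\pi_{t_m-h}$ is at most $K_m+16A^2h/t_m$.

For $m\ge N$ this is the whole step, and $\sum_{m=N}^{M-1}h/t_m\le1+\Lambda$. For $m<N$ it is followed by convolution with $\NN(0,hI)$. The LSI constant of $\pi_{\tau-h}$ is at least $\mu/2$, so (F2) gives
\[
K_{m+1}\le\frac{K_m+16A^2h/\tau}{1+\mu h/2}.
\]
Iterating from $K_0\le\KL(q_0\|\pi)$ proves the lemma.
\end{proof}

\section{Proof of the positive results (Theorems~\ref{thm:score} and~\ref{thm:main})}\label{app:main}

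In the proof of Theorem~\ref{thm:score} and in Appendix~\ref{app:key}, the constants $C$ in error bounds do not depend on $c_0$ or $C_0$. We write $\poly$ for a quantity at most $d^{C'}$, where $C'$ may depend on $c_0$ and $C_0$ but not on $k$, $n_1$ or $n_2$. We call $g$ \emph{centered} if $|\nabla g(0)|\le10d$ and $|g(0)|\le\delta$.

The following lemma describes Algorithm~\ref{alg:stencil}. It is proved in Appendix~\ref{app:key}.

\begin{lemma}\label{lem:key}
Let $k\ge1$ and $\tau=\lambda_{k-1}/2$. Suppose that the error bounds of Theorem~\ref{thm:score} hold at depth $k-1$, and that $\Mean_{k-1}$ has expected cost at most $Q\log(e+|\nabla g'(0)|)$ on every $g'\in\GG(\lambda_{k-1})$, where $Q\ge1$. Let $g\in\GG(1/4)$ be centered, and let $V$ be a subspace of dimension $r\ge1$, with orthogonal projection $P_V$. Then there is a random pair $(X,Z)\in\RR^n\times V$ such that:
\begin{itemize}
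\item[(a)] $\KL(\mathrm{law}(X)\|\nu_g)\le Ca^2/\tau$;
\item[(b)] $\EE[g(X)Z]=P_V\,\EE\nabla g(X)$;
\item[(c)] $\EE|Z|^2\le Cr\Lambda$ and $\EE g(X)^4+\EE|Z|^4\le\poly$;
\item[(d)] for $\zeta\in(0,1)$, the output of $\Stencil_k(\tilde g,V)$ can be coupled with $(X,Z)$ so that $\hat X=X$ and $|\hat Z-Z|\le\zeta$, except with probability at most $\poly/(\zeta\sqrt{n_1})$.
\end{itemize}
The expected cost of $\Stencil_k(\tilde g,V)$ is at most $\poly\cdot n_1Q$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
The statement about scores follows from the rest by \eqref{eq:scoremean}. We prove the rest by induction on $k$.

\medskip\noindent\textbf{Step 1: centering.}
Each central difference has error at most $\delta/\eta+\eta/8$. Since $\delta\le d$, we get $|\nabla^\eta\tilde g-\nabla g|\le2d$ everywhere. Let $x_i$ be the iterates, and let $\Delta_i=|x_i+\nabla^\eta\tilde g(x_i)|=|x_i-x_{i+1}|$. While $\Delta_i>8d$,
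\[
\Delta_{i+1}=|\nabla^\eta\tilde g(x_{i+1})-\nabla^\eta\tilde g(x_i)|\le\tfrac14\Delta_i+4d\le\tfrac34\Delta_i.
\]
So the loop stops after at most $C\log(e+|\nabla g(0)|)$ rounds, and $|x_c+\nabla g(x_c)|\le10d$.

The new oracle is within $\delta$ of the centered function $x\mapsto g(x_c+x)+\ip{x_c}x-\tilde g(x_c)$, whose measure is $\nu_g$ translated by $-x_c$. We may therefore assume that $g$ is centered and $x_c=0$. By \eqref{eq:mean}, $|\bar x(g)|\le(\EE_{\nu_g}|X|^2)^{1/2}\le15d$. Hence the final projection cannot increase the error, and it ensures the sure bound $30d$.

\medskip\noindent\textbf{Step 2: depth zero.}
Let $u\sim\NN(0,I_n)$. By \eqref{eq:sens}, $|\EE[\tilde g(u)u]-\EE\nabla g(u)|\le\delta$. Since $\lambda_0\le1/(4d)$,
\[
|\EE\nabla g(u)-\EE_{\nu_g}\nabla g|\le\lambda_0(\sqrt d+15d)\le4.
\]
The Monte Carlo variance is at most $\poly/n_2$, which is at most $1$ when $n_2$ is a large enough power of $d$. The root mean square error is then at most $6\delta\le a$.

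\medskip\noindent\textbf{Step 3: one round of the loop.}
Let $k\ge1$, and condition on the earlier rounds, so that $V$ is fixed. Couple the pairs $(\hat X_j,\hat Z_j)$ with independent copies $(X_j,Z_j)$ of the pair in Lemma~\ref{lem:key}. Let $\mathcal E$ be the event that all $n_2$ couplings succeed.

By Lemma~\ref{lem:key}(b) and $PP_V=P$, the increment of $G$ on $\mathcal E$ equals $P\,\EE_{\nu_g}\nabla g+P(E_1+E_2+E_3+E_4)$, where
\begin{align*}
E_1&=\frac1{n_2}\sum_j(\tilde g-g)(\hat X_j)\,\hat Z_j,& E_2&=\frac1{n_2}\sum_jg(X_j)(\hat Z_j-Z_j),\\
E_3&=\frac1{n_2}\sum_jg(X_j)Z_j-\EE[g(X)Z],& E_4&=\EE\nabla g(X)-\EE_{\nu_g}\nabla g.
\end{align*}
The eigenvalues of $J$ on the range of $P$ are at most $\tr J/(\lfloor r/2\rfloor+1)\le2\tr J/r$. For every unit vector $v$ in that range, the Cauchy--Schwarz inequality gives $\ip v{E_1}^2\le\delta^2v^\top Jv$. So $|PE_1|^2\le2\delta^2\tr J/r$, whatever the solver error is. On $\mathcal E$ we have $|\hat Z_j|\le|Z_j|+1$, and Lemma~\ref{lem:key}(c) gives
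\[
\EE\big[|PE_1|^2\mathbf 1_{\mathcal E}\big]\le C\delta^2\Lambda,\qquad\EE\big[|E_2|^2\mathbf 1_{\mathcal E}\big]\le\poly\cdot\zeta^2,\qquad\EE|E_3|^2\le\poly/n_2.
\]
Finally, $\nabla g$ is $\lambda_k$-Lipschitz and the potential of $\nu_g$ is $\frac12$-strongly convex. By (F1), Lemma~\ref{lem:key}(a) and \eqref{eq:param},
\[
|E_4|^2\le\lambda_k^2\,W_2^2(\mathrm{law}(X),\nu_g)\le C\frac{\lambda_k^2a^2}{\lambda_{k-1}}=\frac{Cc_0a^2}\Lambda.
\]

\medskip\noindent\textbf{Step 4: summing over the rounds.}
There are at most $1+\log_2d\le3\Lambda$ rounds. Choose $n_2$, $1/\zeta$ and $n_1$, in this order, to be large fixed powers of $d$. Then the bounds for $E_2$ and $E_3$ are at most $1$, and the probability that any coupling in any round fails is at most $(30d)^{-2}$. By the sure bound, failures contribute at most $1$ to the mean square error.

The projections $P$ of the different rounds are mutually orthogonal and sum to the identity, so the squared errors add. Using $\bar x(g)=-\EE_{\nu_g}\nabla g$, we get
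\[
\EE|\hat x-\bar x(g)|^2\le C_1\delta^2\Lambda^2+C_1c_0a^2,
\]
where $C_1$ is independent of $c_0$, $C_0$ and $k$. Fixing $c_0\le1/(2C_1)$ and $C_0^2\ge2C_1$ makes the right side at most $a^2$.

After centering, the expected cost is at most $\poly\cdot n_1n_2Q$. Thus each level multiplies $Q$ by a fixed power of $d$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:score}, Lemma~\ref{lem:chain} applies with $U=f$ and $A=a$. It gives
\[
\KL(q\|p)\le1+Ca^2(\kappa/\lambda_k+\Lambda)\le C\kappa\delta^2d^{\,2^{-k}}\Lambda^3.
\]
The Wasserstein bound follows from (F1).

For the cost, we have $\EE_p|\nabla f|^2\le Ld$ by integration by parts. By (F1) and (F2), $W_2(\mathrm{law}(y^m),p)\le2\sqrt{K_m/\mu}+\sqrt{d\tau}$. Hence
\[
\sqrt{t_m}\,\EE|\nabla f(y^m)|\le2\sqrt{\kappa K_m}+2\sqrt d,\qquad\text{where } K_m\le K+\kappa\cdot\poly.
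\]
By Theorem~\ref{thm:score} and Jensen's inequality, each score has expected cost at most $d^{C(k+1)}\log(\kappa K)$. The number of steps is $M\le\kappa\cdot\poly\cdot\log K$.
\end{proof}

\section{Key lemma in the proof of Theorem~\ref{thm:score}}\label{app:key}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
The potentials $U=|\cdot|^2/2+g$ and $U^V=|\cdot|^2/2+g(x_\perp+\cdot)$ are $\frac12$-strongly convex with $2$-Lipschitz gradients. For $t\le\tau$, their scores are $4$-Lipschitz by \eqref{eq:lip}. By hypothesis, $\Score_{k-1}$ estimates these scores with root mean square error at most $a/\sqrt t$ and sure error at most $30d/\sqrt t$.

We have $\tau\le1/\Lambda$ and $16\Lambda\le Nh\le Mh\le18\Lambda$. For either potential, Lemma~\ref{lem:chain} therefore reads
\begin{equation}\label{eq:inner}
K_M\le d^{-2}\,\KL(q_0\|\pi)+CA^2/\tau.
\end{equation}
The quantities $1/h$, $M$, $a$, $\rho$ and $1/\rho$ are all $\poly$.

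\medskip\noindent\textbf{Step 1: the averaged drift.}
Condition on $x_\perp$. Since $\tilde g$ is fixed and each call uses fresh randomness,
\[
e_m(y)=\EE\,\Score_{k-1}(\tilde U^V,t_m,y)-\nabla U^V_{t_m}(y)
\]
is a deterministic Borel function of $y\in V$, and $|e_m|\le a/\sqrt{t_m}$. With $u$ standard Gaussian in $V$, define
\[
b_m(y)=\EE\big[(\nabla U^V_{t_m}+e_m)(y+\rho u)\big].
\]
This function is smooth. In the second run, $F^m$ and $D^m$ are conditionally unbiased estimates of $b_m(y^m)$ and of its Jacobian $Db_m(y^m)$.

The coordinates of $u$ are orthonormal in $L^2$. Bessel's inequality, applied to each component of $e_m$, gives $\|\EE[e_m(y+\rho u)u^\top]\|_F\le a/\sqrt{t_m}$. Since $\rho=a/\sqrt{\tau r}$ and $t_m\le\tau$, we obtain, uniformly in $y$,
\begin{equation}\label{eq:drift}
|b_m-\nabla U^V_{t_m}|\le4\rho\sqrt r+\frac a{\sqrt{t_m}}\le\frac{5a}{\sqrt{t_m}},\qquad
\|Db_m\|_F\le4\sqrt r+\frac a{\rho\sqrt{t_m}}\le5\sqrt{\frac{r\tau}{t_m}}.
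\end{equation}

We call the second run \emph{ideal} if $F^m$ is replaced by $b_m(y^m)$. For a path $\mathbf y=(y^0,\dots,y^M)$, put
\[
\mathcal Z(\mathbf y)=\frac{y^0}{1+\tau}+\sum_{m<M}\frac h{h_m}\,Db_m(y^m)^\top\big(y^{m+1}-y^m+hb_m(y^m)\big).
\]
We define $X=x_\perp+y^M$ and $Z=\mathcal Z(\mathbf y)$ along the ideal run.

\medskip\noindent\textbf{Step 2: proof of (a).}
The LSI gives $\KL(\NN(0,I_n)\|\nu_g)\le\EE_{\NN(0,I_n)}|\nabla g|^2\le Cd^2$. By \eqref{eq:inner} with $A=a$, the output of the first run has relative entropy at most $Ca^2/\tau$ with respect to $\nu_g$. The same bound holds for $x_\perp$ with respect to the marginal of $\nu_g$ on $V^\perp$. By (F1) and \eqref{eq:mean}, $\EE|x_\perp|^2\le C(d^2+a^2/\tau)$.

The conditional law of $\nu_g$ given $x_\perp$ has potential $U^V$. By the LSI again, the relative entropy of $q_0$ with respect to this law is at most $C(d^2+|x_\perp|^2)$. By \eqref{eq:drift}, inequality \eqref{eq:inner} applies to the ideal run with $A=5a$. Averaging over $x_\perp$ and using the chain rule proves (a).

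\medskip\noindent\textbf{Step 3: moments and proof of (c).}
Let $W$ be $U$ or $U^V$, according to the run. By \eqref{eq:scoremean} and \eqref{eq:mean}, $|\nabla W_t(0)|\le\frac43(|\nabla W(0)|+\sqrt{d/t})$. In the first run, the second run and the ideal run, the sure error bound gives $\|F^m-\nabla W_{t_m}(y^m)\|_{L^8}\le\poly$. Hence
\[
\|y^{m+1}\|_{L^8}\le(1+4h)\|y^m\|_{L^8}+\poly\cdot\big(1+\|\nabla W(0)\|_{L^8}\big).
\]
We have $(1+4h)^M\le d^{72}$, $|\nabla U(0)|\le10d$ and $|\nabla U^V(0)|\le10d+|x_\perp|$. Applying the recursion to the first run, and then to the other two, gives
\begin{equation}\label{eq:moments}
\|x_\perp\|_{L^8}+\max_m\|y^m\|_{L^8}\le\poly\qquad\text{in all three runs}.
\end{equation}
Since $|g(x)|\le\delta+10d|x|+|x|^2$, it follows that $\EE g(X)^4\le\poly$.

Along the ideal run, the $m$th summand of $Z$ is $h\,h_m^{-1/2}Db_m(y^m)^\top\xi^m$. So \eqref{eq:drift} gives $\EE|Z|^4\le\poly$. These summands are martingale differences, and therefore
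\[
\EE|Z|^2\le r+\sum_{m<M}h\,\EE\|Db_m(y^m)\|_F^2\le r+25r\big(Nh+\tau(1+\Lambda)\big)\le Cr\Lambda.
\]

\medskip\noindent\textbf{Step 4: proof of (b).}
Given $x_\perp$, the ideal path has density
\[
\omega(\mathbf y)\propto\exp\Big(-\frac{|y^0|^2}{2(1+\tau)}-\sum_{m<M}\frac{|y^{m+1}-y^m+hb_m(y^m)|^2}{2h_m}\Big).
\]
Translating all the $y^m$ by the same vector leaves the increments unchanged, so $\sum_{m=0}^M\nabla_{y^m}\omega=-\mathcal Z\omega$. Each $b_m$ is globally Lipschitz, so $\omega$ has Gaussian tails and $\mathcal Z$ has at most linear growth. Integration by parts gives
\[
\EE[g(X)Z\mid x_\perp]=\EE[P_V\nabla g(X)\mid x_\perp].
\]
By Step 3 we may average over $x_\perp$, which proves (b).

\medskip\noindent\textbf{Step 5: proof of (d) and the cost bound.}
Now let $\mathbf y$ be the path of the actual second run. The sure error bound and \eqref{eq:moments} give $\|s_i\|_{L^4}\le\poly$. Given the past, $F^m$ and $D^m$ are averages of $n_1$ independent unbiased terms. Hence
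\[
\EE|F^m-b_m(y^m)|^2+\EE\|D^m-Db_m(y^m)\|_F^2\le\poly/n_1.
\]
By the chain rule and convexity, the relative entropy of $(x_\perp,\mathbf y)$ with respect to its ideal counterpart is at most
\[
\sum_{m<M}\frac{h^2}{2h_m}\,\EE|F^m-b_m(y^m)|^2\le\poly/n_1.
\]
By Pinsker's inequality, the two can be coupled to agree except with probability $\poly/\sqrt{n_1}$. When they agree, $\hat X=X$ and $\mathcal Z(\mathbf y)=Z$. Moreover,
\[
\hat Z-\mathcal Z(\mathbf y)=\sum_{m<M}\Big[\frac h{\sqrt{h_m}}\big(D^m-Db_m(y^m)\big)^\top\xi^m+\frac{h^2}{h_m}Db_m(y^m)^\top\big(F^m-b_m(y^m)\big)\Big],
\]
so $\EE|\hat Z-\mathcal Z(\mathbf y)|\le\poly/\sqrt{n_1}$. Markov's inequality completes the proof of (d).

The algorithm calls $\Score_{k-1}$ exactly $M(1+n_1)$ times. By \eqref{eq:moments}, the function $g'$ passed to each call has $\EE\log(e+|\nabla g'(0)|)\le\poly$. One evaluation of its oracle takes one evaluation of $\tilde g$ and $\poly$ operations. The expected cost is therefore at most $\poly\cdot n_1Q$.
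\end{proof}

\end{document}
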